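\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\T}{\mathcal{T}}

\title{A Short Proof of Robustness to Incorrect System Models\\ in Discounted Stochastic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a partially observed discounted control problem with a compact action space, a bounded continuous cost, a weakly continuous transition kernel and an observation channel that is continuous in total variation. Kara and Y\"uksel proved that if approximate kernels converge weakly to the true one along every convergent sequence of states and actions, then the costs converge uniformly over all policies. Consequently the optimal costs converge, and policies designed for the approximate models are asymptotically optimal for the true model. We give a one-page proof. The worst limiting error between the models is a single finite number $L$, and conditioning on the first observation shows that $L\le\beta L$, where $\beta<1$ is the discount factor. This replaces the truncation of the horizon, the induction over stages, and the equicontinuity and tightness arguments of the original proof. The same inequality recovers, under their original assumptions, the companion continuity and robustness theorems for total variation convergence and for fully observed models.
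\end{abstract}

\section{Introduction}

\subsection{Preliminaries}
The state, observation and action spaces $\X$, $\Y$, $\U$ are Borel subsets of Euclidean spaces. A model consists of a prior $P$, a transition kernel $\T$ and a channel $Q$. We abbreviate the measures $\T(\cdot|x,u)$ and $Q(\cdot|x)$ to $\T(x,u)$ and $Q(x)$. Conditionally on the past,
\[
X_0\sim P,\qquad Y_t\sim Q(X_t),\qquad U_t=\gamma_t(Y_0,\dots,Y_t),\qquad X_{t+1}\sim\T(X_t,U_t).
\]
The sequence $\gamma=(\gamma_t)_{t\ge0}$ of Borel maps $\gamma_t:\Y^{t+1}\to\U$ is the \emph{policy}, and $\Gamma$ is the set of policies. Letting $\gamma_t$ depend on past actions gives nothing more, since those actions are functions of past observations.

Throughout, $\U$ is compact, the stage cost $c:\X\times\U\to\mathbb R$ is bounded and Borel, and $\beta\in(0,1)$. Put
\[
J_\beta(P,\T,\gamma)=E\Big[\sum_{t\ge0}\beta^tc(X_t,U_t)\Big],\qquad
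J^*_\beta(P,\T)=\inf_{\gamma\in\Gamma}J_\beta(P,\T,\gamma).
\]
Both are bounded in absolute value by $M=\|c\|_\infty/(1-\beta)$. Given approximations $\T_n$ of $\T$, we consider two problems from \cite{KY}.

\medskip\noindent\textbf{Problem P1: Continuity.} When does $J^*_\beta(P,\T_n)$ tend to $J^*_\beta(P,\T)$?

\medskip\noindent\textbf{Problem P2: Robustness.} If $\pi_n\in\Gamma$ is optimal for $\T_n$, when does its true cost $J_\beta(P,\T,\pi_n)$ tend to $J^*_\beta(P,\T)$?

\subsection{Literature review}
For fully observed models, the dependence of the optimal cost on the kernel was studied by Langen \cite{Langen} and M\"uller \cite{Muller}. Kara and Y\"uksel \cite{KY} treated partially observed models. They showed that pointwise convergence of the kernels is not enough, and solved both problems under continuous weak convergence, for channels continuous in total variation \cite[Theorems 2.2, 2.3 and 3.3]{KY}. This is the main result reproved here.

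Their proof cuts off the horizon and works backward through the stages. It carries along two properties of the policy-indexed integrands: convergence and equicontinuity. Each step rests on \cite[Lemma A.2]{KY}, which localizes the kernels to a compact set by Prokhorov's theorem and then reduces the family of integrands to a finite one by the Arzel\`a--Ascoli theorem. A second route to P1 and P2, indicated in \cite[Remark 4.2]{KY}, passes to belief states and adapts the proofs of the weak Feller property of the filter \cite{FKZ,KSY}. Related work treats incorrect priors \cite{KYprior}, approximation and learning \cite{KYchapter}, average cost \cite{KRY}, and the connection with distributionally robust optimization \cite{DOY}. Explicit bounds are obtained in \cite{DKY} in terms of distances between kernels that are uniform in the state and action, with a Lipschitz channel when the distance is Wasserstein.

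Our ingredients have precedents. The cost of a fixed policy, as a function of the hidden state, is the $\alpha$-vector of Smallwood and Sondik \cite{SS}. The proof in \cite{KY} also conditions on the hidden state, and we use the continuity of $Q$ and the compactness of $\U$ for the same purposes as it does. Lemma \ref{lem:lift} is an elementary variant of the convergence theorems for varying measures in \cite{RR,Langen,Serfozo}. Absorbing an error through the discount factor is standard for supremum norm bounds \cite{Whitt}. Taking upper limits along moving points, so as to avoid proving equicontinuity, is the idea of half-relaxed limits, due to Barles and Perthame; see \cite{BS}. Our contribution is to combine these into one scalar inequality that covers all policies and all stages at once. We have not found this argument in the literature.

\subsection{Convergence criteria}
Probability measures $\mu_n$ converge to $\mu$ \emph{weakly} if $\int f\,d\mu_n\to\int f\,d\mu$ for all bounded continuous $f$, and \emph{setwise} if this holds for all bounded Borel $f$. The \emph{total variation} distance $\|\mu-\nu\|_{TV}$ is the supremum of $|\int f\,d\mu-\int f\,d\nu|$ over Borel $f$ with $|f|\le1$.

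We use Skorokhod's representation theorem \cite[Theorem 11.7.2]{Dudley}: if $\mu_n\to\mu$ weakly on a separable metric space, then some probability space carries random elements $Z_n\sim\mu_n$ and $Z\sim\mu$ with $Z_n\to Z$ almost surely. It enters only in Lemma \ref{lem:lift}, and Appendix \ref{app} shows how to do without it.

\subsection{Summary of results and contributions}
Each assumption below is implied by the assumption with the same number in \cite{KY}.

\begin{assumption}\label{as:weak}
The cost $c$ is continuous. Whenever $(x_n,u_n)\to(x,u)$ in $\X\times\U$, both $\T_n(x_n,u_n)$ and $\T(x_n,u_n)$ converge weakly to $\T(x,u)$.
\end{assumption}

\begin{assumption}\label{as:channel}
Whenever $x_n\to x$ in $\X$, we have $\|Q(x_n)-Q(x)\|_{TV}\to0$.
\end{assumption}

\begin{assumption}\label{as:set}
The cost $c$ is continuous in $u$. Whenever $x\in\X$ and $u_n\to u$, both $\T_n(x,u_n)$ and $\T(x,u_n)$ converge setwise to $\T(x,u)$.
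\end{assumption}

\begin{assumption}\label{as:tv}
Whenever $x\in\X$ and $u_n\to u$, both $\T_n(x,u_n)$ and $\T(x,u_n)$ converge in total variation to $\T(x,u)$.
\end{assumption}

We prove the following.
\begin{itemize}
\item Under Assumptions \ref{as:weak} and \ref{as:channel}, the costs converge uniformly over policies, and continuity and robustness hold (Theorems \ref{thm:main} and \ref{thm:robust}). This gives \cite[Theorems 2.2, 2.3 and 3.3]{KY}. We do not need the kernels $\T_n$ to be continuous, and the prior may vary with $n$.
\item Under Assumption \ref{as:tv}, the same conclusions hold for an arbitrary channel (Theorems \ref{thm:tv} and \ref{thm:robust}). With the explicit bound \eqref{eq:rate}, this gives \cite[Theorems 2.5, 2.6, 3.1 and 3.2]{KY}.
\item For fully observed models, continuity holds under Assumption \ref{as:weak} or \ref{as:set} when each $\T_n$ has the corresponding continuity property. Robustness then holds for stationary policies that are optimal from every initial state (Theorem \ref{thm:full}). This gives \cite[Theorems 4.2, 4.4, 4.6 and 4.8]{KY}.
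\end{itemize}
The first item needs only Section \ref{sec:weak} and the short deduction in Section \ref{sec:robust}. We do not revisit the counterexamples or the learning applications of \cite{KY}.

\section{Continuity in the Transition Kernel (Partially Observed Case)}

Write $J_n(\mu,\gamma)=J_\beta(\mu,\T_n,\gamma)$ and $J(\mu,\gamma)=J_\beta(\mu,\T,\gamma)$, and let $x$ stand for the prior $\delta_x$. Each expected stage cost is an iterated integral against stochastic kernels. Hence $J(\cdot,\gamma)$ is Borel on $\X$ and $J(\mu,\gamma)=\int J(x,\gamma)\,\mu(dx)$, and likewise for $J_n$. We compare the two models under the same policy but from different priors:
\[
D_n(\mu,\nu)=\sup_{\gamma\in\Gamma}|J_n(\mu,\gamma)-J(\nu,\gamma)|\le2M.
\]

\subsection{Weak convergence}\label{sec:weak}

\begin{lemma}\label{lem:lift}
Let $f_n,g_n$ be uniformly bounded Borel functions on $\X$. Suppose that $\limsup_n|f_n(x_n)-g_n(x_n')|\le a$ whenever $(x_n)$ and $(x_n')$ have a common limit in $\X$. If $(\mu_n)$ and $(\nu_n)$ have a common weak limit, then
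\[
\limsup_n\Big|\int f_n\,d\mu_n-\int g_n\,d\nu_n\Big|\le a.
\]
\end{lemma}

\begin{proof}
Skorokhod's theorem, applied to $\mu_1,\nu_1,\mu_2,\nu_2,\dots$, gives $Z_n\sim\mu_n$ and $Z_n'\sim\nu_n$ that almost surely have a common limit in $\X$. By Fatou's lemma for bounded functions, $\limsup_nE|f_n(Z_n)-g_n(Z_n')|\le a$.
\end{proof}

\begin{lemma}\label{lem:compact}
For uniformly bounded functions $h_n:\U\to\mathbb R$, there is a convergent sequence $(u_n)$ with $\limsup_nh_n(u_n)=\limsup_n\sup_uh_n(u)$.
\end{lemma}

\begin{proof}
Let $u_n$ maximize $h_n$ to within $1/n$. Since $\U$ is compact, there is a subsequence along which the upper limit is attained and $u_n$ converges. Replace all other terms by the limit of that subsequence.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:weak} and \ref{as:channel}, if $P_n\to P$ weakly, then
\begin{equation}\label{eq:goal}
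\sup_{\gamma\in\Gamma}|J_\beta(P_n,\T_n,\gamma)-J_\beta(P,\T,\gamma)|\to0.
\end{equation}
In particular, $J_\beta^*(P_n,\T_n)\to J_\beta^*(P,\T)$.
\end{theorem}

\begin{proof}
Let
\[
L=\sup\Big\{\limsup_nD_n(x_n,x_n'):\ (x_n)\text{ and }(x_n')\text{ have a common limit in }\X\Big\}\le 2M.
\]
If $(\mu_n)$ and $(\nu_n)$ have a common weak limit, then
\begin{equation}\label{eq:lift}
\limsup_nD_n(\mu_n,\nu_n)\le L.
\end{equation}
Indeed, choose $\pi_n\in\Gamma$ attaining $D_n(\mu_n,\nu_n)$ to within $1/n$, and apply Lemma \ref{lem:lift} to $f_n=J_n(\cdot,\pi_n)$ and $g_n=J(\cdot,\pi_n)$ with $a=L$. Since \eqref{eq:goal} says that $D_n(P_n,P)\to0$, it suffices to show that $L=0$.

After a first observation $y$, a policy $\gamma$ continues as the policy $\gamma^y\in\Gamma$ given by $\gamma^y_t=\gamma_{t+1}(y,\cdot)$. Conditioning on $Y_0$ gives
\[
J_n(x,\gamma)=\int\Big[c(x,\gamma_0(y))+\beta J_n\big(\T_n(x,\gamma_0(y)),\gamma^y\big)\Big]\,Q(dy|x),
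\]
and the analogous identity for $J(x',\gamma)$. The bracket is bounded by $\|c\|_\infty+\beta M=M$, so replacing $Q(x)$ by $Q(x')$ changes the integral by at most $M\|Q(x)-Q(x')\|_{TV}$. For each $y$, the brackets in the two identities contain the same action $\gamma_0(y)$ and the same policy $\gamma^y$. Subtracting, we obtain
\begin{equation}\label{eq:step}
\begin{split}
D_n(x,x')\le{}&M\|Q(x)-Q(x')\|_{TV}\\
&+\sup_{u\in\U}\Big\{|c(x,u)-c(x',u)|+\beta D_n\big(\T_n(x,u),\T(x',u)\big)\Big\}.
\end{split}
\end{equation}

Now let $x_n\to x$ and $x_n'\to x$, and take the upper limit in \eqref{eq:step} at $(x_n,x_n')$. By Lemma \ref{lem:compact}, the supremum may be replaced by evaluation along some sequence $u_n\to u$. The terms containing $Q$ and $c$ tend to zero by continuity. The measures $\T_n(x_n,u_n)$ and $\T(x_n',u_n)$ have the common weak limit $\T(x,u)$, so \eqref{eq:lift} yields
\[
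\limsup_nD_n(x_n,x_n')\le\beta\limsup_nD_n\big(\T_n(x_n,u_n),\T(x_n',u_n)\big)\le\beta L.
\]
Thus $L\le\beta L$, and $L=0$.
\end{proof}

\begin{remark}
The channel and the cost may be incorrect as well; compare \cite[Remark 3.1]{KY}. Suppose that the $n$th model uses $Q_n$ and $c_n$, where $\sup_n\|c_n\|_\infty<\infty$. Suppose also that $\|Q_n(x_n)-Q(x)\|_{TV}\to0$ and $c_n(x_n,u_n)\to c(x,u)$ whenever $(x_n,u_n)\to(x,u)$. After enlarging $M$, inequality \eqref{eq:step} holds with $Q_n(x)$ and $c_n(x,u)$ in place of $Q(x)$ and $c(x,u)$, and the rest of the proof is unchanged.
\end{remark}

\subsection{Total variation}
Here the initial state can be held fixed, so no continuity of $Q$ or $c$ is needed.

\begin{theorem}\label{thm:tv}
Let $Q$ be any channel.
\begin{itemize}
\item[(i)] Under Assumption \ref{as:tv}, if $\|P_n-P\|_{TV}\to0$, then \eqref{eq:goal} holds, and so $J_\beta^*(P_n,\T_n)\to J_\beta^*(P,\T)$.
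\item[(ii)] For arbitrary kernels $\T_n$ and $\T$,
\begin{equation}\label{eq:rate}
|J_\beta^*(P,\T_n)-J_\beta^*(P,\T)|\le D_n(P,P)\le\frac{\beta\|c\|_\infty}{(1-\beta)^2}\,\theta_n,
\end{equation}
where $\theta_n=\sup_{x,u}\|\T_n(x,u)-\T(x,u)\|_{TV}$.
\end{itemize}
\end{theorem}

\begin{proof}
The derivation of \eqref{eq:step} used no continuity. For $x'=x$ it reads
\begin{equation}\label{eq:diag}
D_n(x,x)\le\beta\sup_uD_n\big(\T_n(x,u),\T(x,u)\big).
\end{equation}

(i) Put $L_0=\sup_x\limsup_nD_n(x,x)$. Choosing nearly maximizing policies and applying Fatou's lemma gives $\limsup_nD_n(\mu,\mu)\le L_0$ for every $\mu$. Also,
\[
D_n(\mu_n,\nu_n)\le M\|\mu_n-\mu\|_{TV}+D_n(\mu,\mu)+M\|\nu_n-\mu\|_{TV}.
\]
Hence $\limsup_nD_n(\mu_n,\nu_n)\le L_0$ whenever $(\mu_n)$ and $(\nu_n)$ have a common limit in total variation. By \eqref{eq:diag}, Lemma \ref{lem:compact} and Assumption \ref{as:tv}, it follows that $L_0\le\beta L_0$. So $L_0=0$ and $D_n(P_n,P)\to0$.

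(ii) Put $\Delta_n=\sup_xD_n(x,x)$. Then $D_n(\mu,\nu)\le M\|\mu-\nu\|_{TV}+\Delta_n$ for all $\mu,\nu$, so \eqref{eq:diag} gives $\Delta_n\le\beta(M\theta_n+\Delta_n)$. Therefore $D_n(P,P)\le\Delta_n\le\beta M\theta_n/(1-\beta)$.
\end{proof}

\section{Robustness to an Incorrect Kernel (Partially Observed Case)}\label{sec:robust}

As in \cite{KY}, robustness follows from uniformity over policies. We state it for nearly optimal policies, so that no existence theorem is required.

\begin{theorem}\label{thm:robust}
Assume the hypotheses of Theorem \ref{thm:main} or of Theorem \ref{thm:tv}(i). If $\pi_n\in\Gamma$ satisfies $J_\beta(P_n,\T_n,\pi_n)\le J_\beta^*(P_n,\T_n)+\epsilon_n$ with $\epsilon_n\to0$, then $J_\beta(P,\T,\pi_n)\to J_\beta^*(P,\T)$.
\end{theorem}

\begin{proof}
Let $d_n=D_n(P_n,P)$, which tends to zero. Then
\[
J_\beta^*(P,\T)\le J(P,\pi_n)\le J_\beta^*(P_n,\T_n)+\epsilon_n+d_n\le J_\beta^*(P,\T)+\epsilon_n+2d_n.\qedhere
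\]
\end{proof}

These inequalities hold for arbitrary kernels. With $P_n=P$ and $\epsilon_n=0$, they bound the loss by twice the right side of \eqref{eq:rate}.

\section{The Fully Observed Case}

Now let $Y_t=X_t$. This channel fails Assumption \ref{as:channel} in general, and we apply the same argument to the optimality equation instead. Put $V_n(x)=J_\beta^*(\delta_x,\T_n)$ and $V(x)=J_\beta^*(\delta_x,\T)$. Let
\[
Hf(x,u)=c(x,u)+\beta\int f(z)\,\T(dz|x,u),
\]
and define $H_n$ in the same way from $\T_n$.

We use a standard fact \cite[Sections 8.3 and 8.5]{HL}. For compact $\U$ and bounded $c$, the function $V$ is Borel and satisfies $V(x)=\inf_uHV(x,u)$ in each of two cases: $c$ is continuous and $\T$ is weakly continuous; or $c$ is continuous in $u$ and $\T$ is setwise continuous in $u$.

\begin{theorem}\label{thm:full}
Suppose that either
\begin{itemize}
\item[(a)] Assumption \ref{as:weak} holds and each $\T_n$ is weakly continuous, or
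\item[(b)] Assumption \ref{as:set} holds and each $\T_n$ is setwise continuous in $u$.
\end{itemize}
Then $V_n\to V$ pointwise. If, for each $n$, the stationary policy $\phi_n:\X\to\U$ is optimal for $\T_n$ from every initial state, then its true cost $W_n(x)=J_\beta(\delta_x,\T,\phi_n)$ also tends to $V(x)$ for every $x$.
\end{theorem}

\begin{proof}
(a) For uniformly bounded sequences of Borel functions, let $\omega(f_\bullet,g_\bullet)$ be the supremum of $\limsup_n|f_n(x_n)-g_n(x_n')|$ over sequences $(x_n)$, $(x_n')$ with a common limit. For any such sequences, Lemmas \ref{lem:compact} and \ref{lem:lift} give
\begin{equation}\label{eq:H}
\limsup_n\sup_u|H_nf_n(x_n,u)-Hg_n(x_n',u)|\le\beta\,\omega(f_\bullet,g_\bullet).
\end{equation}
The optimality equations now give $\omega(V_\bullet,V)\le\beta\,\omega(V_\bullet,V)$. Thus $V_n(x_n)\to V(x)$ whenever $x_n\to x$.

The functions $V_n$ and $W_n$ are the costs of $\phi_n$ in the two models, so $V_n(x)=H_nV_n(x,\phi_n(x))$ and $W_n(x)=HW_n(x,\phi_n(x))$. Therefore
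\[
|V_n(x_n)-W_n(x_n')|\le|V_n(x_n)-V_n(x_n')|+\sup_u|H_nV_n(x_n',u)-HW_n(x_n',u)|.
\]
The first term on the right tends to zero. By \eqref{eq:H}, $\omega(V_\bullet,W_\bullet)\le\beta\,\omega(V_\bullet,W_\bullet)$, and so $W_n-V_n\to0$ pointwise.

(b) Repeat this argument with constant sequences $x_n=x_n'=x$ only, so that $\omega(f_\bullet,g_\bullet)=\sup_x\limsup_n|f_n(x)-g_n(x)|$. Only Lemma \ref{lem:lift} needs a substitute. In each of the two uses of \eqref{eq:H}, one of the sequences $(f_n)$, $(g_n)$ is already known to converge pointwise to $V$.

Let $\mu_n$ and $\nu_n$ converge setwise to $\mu$. For uniformly bounded Borel $h_n$ and every $m$, we have $\limsup_n\int h_n\,d\mu_n\le\int\sup_{k\ge m}h_k\,d\mu$. Letting $m\to\infty$ gives $\limsup_n\int h_n\,d\mu_n\le\int\limsup_nh_n\,d\mu$, and likewise for $\nu_n$. Apply this to the outer terms on the right of
\[
\Big|\int f_n\,d\mu_n-\int g_n\,d\nu_n\Big|\le\int|f_n-V|\,d\mu_n+\Big|\int V\,d(\mu_n-\nu_n)\Big|+\int|V-g_n|\,d\nu_n.
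\]
The middle term and one outer term tend to zero. The other has upper limit at most $\omega(f_\bullet,g_\bullet)$, which is the required substitute.
\end{proof}

Total variation convergence needs no separate treatment, since Theorems \ref{thm:tv} and \ref{thm:robust} allow $Q(x)=\delta_x$.

\section{Conclusion}
When the true and approximate models may start from different priors with a common limit, one step of the dynamics returns a comparison of the same kind, discounted by $\beta$. The worst limiting error is finite, so it must be zero. Under the assumptions of \cite{KY}, this observation proves the continuity and robustness theorems listed in Section 1.4.

\appendix
\section{A Direct Proof of Lemma \ref{lem:lift}}\label{app}

This appendix is optional; it shows that Skorokhod's theorem is only a convenience. Let $\mu$ be the common limit, let $K$ bound all $|f_n|$ and $|g_n|$, and fix $\epsilon>0$.

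Each $x\in\X$ is the center of an open ball $B$ such that, for all large $n$,
\[
\sup_{z,z'\in B}|f_n(z)-g_n(z')|\le a+\epsilon.
\]
Otherwise there would be violating points $x_n,x_n'\to x$ along a subsequence, and setting the other terms equal to $x$ would contradict the hypothesis. After shrinking the radius we may assume $\mu(\partial B)=0$.

By separability, finitely many of these balls cover a set of $\mu$-measure greater than $1-\epsilon$. Taking successive differences turns them into disjoint sets $C_1,\dots,C_r$ with $\mu$-null boundaries. By weak convergence, $m_{n,i}=\min\{\mu_n(C_i),\nu_n(C_i)\}\to\mu(C_i)$.

Write $\mu_n$ as $\sum_im_{n,i}\,\mu_n(\cdot\,|C_i)$ plus a nonnegative remainder, omitting terms with $m_{n,i}=0$, and do the same for $\nu_n$. For large $n$ both remainders have mass less than $\epsilon$, and on each $C_i$ the conditional means of $f_n$ and $g_n$ differ by at most $a+\epsilon$. Hence $|\int f_n\,d\mu_n-\int g_n\,d\nu_n|\le a+\epsilon+2K\epsilon$ for large $n$. Let $\epsilon\to0$. \qed

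\end{document}
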